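# Sharp Bicriteria Approximation Thresholds for the Reverse Total Weighted Distance Problem on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse total weighted distance problem asks how to shorten the edges of a network, within a budget, so as to minimize the weighted sum of all distances. We study how closely the optimum can be approached when the budget may be exceeded. Let $\tau=3$ for arbitrary vertex weights and $\tau=2$ for equal weights. On networks with $n$ vertices, the ratio $\tau+\varepsilon$ is attainable in polynomial time with $O(n^\varepsilon)$ times the budget, and in quasi-polynomial time with $O(\log^3n)$ times the budget. In the latter setting no constant ratio below $\tau$ is attainable, unless NP has quasi-polynomial algorithms. If costs are uniform and every edge can be shortened by the same fixed factor $\rho$, the threshold for polynomial time and a constant multiple of the budget is exactly $\min\{\rho,\tau\}$. Here the lower bound assumes the Almost-Exponential Time Hypothesis and holds even for unit lengths. For these instances and under this hypothesis, a polynomial algorithm that respects the budget can guarantee a constant ratio better than that of doing nothing if and only if $\rho>\tau$.

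*2020 Mathematics Subject Classification.* 90B10; 90C27; 68Q17; 68W25.

*Keywords.* Reverse optimization - Wiener index - Bicriteria approximation - Hardness of approximation.

## 1. Introduction

In reverse optimization a network already exists, and a limited budget is available to improve it. Exact polynomial algorithms for such problems are mostly confined to trees and similar graphs. On other networks, one would like to know how much of the possible improvement can be found efficiently, and whether extra money makes up for limited computation. We begin with the related literature.

Berman et al. [4] introduced the problem of shortening edges to bring clients closer to one given server. Burkard et al. [5] proved that this reverse 1-median problem is NP-hard and solved it on cycles. Nguyen and Hung [17] let every vertex act as both client and server, which gives the reverse total weighted distance problem. They proved NP-hardness, solved the problem on trees in linear time, and proposed a greedy method for cycles. Their hard instances have only one vertex of positive weight. Thus their work leaves open both the approximability of the problem and the question of whether many servers make it harder than one.

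In network design, Wong [20] observed that routing all pairs through a median at most doubles the unweighted total distance. Meyerson and Tagiku [16] gave approximation algorithms for reducing the average distance by adding shortcuts. For one server, Meyerson et al. [15] approximated the sum of construction cost and total distance within a logarithmic factor. Dodis and Khanna [8] and Grigorescu et al. [9] studied designs in which each prescribed pair must meet a distance bound. Hershkowitz et al. [11] recently showed that the cost of such a design is hard to approximate even if the bounds may be violated by a factor below 3. Their reduction uses selected pairs and a mixture of free and costly edges. Our objective averages over all pairs, and our main lower bound holds when all edges have identical data.

This paper determines approximation thresholds for the model of [17]. Let $\tau=3$ for arbitrary weights. Let $\tau=2$ for equal weights, where the objective is proportional to the Wiener index.

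- On arbitrary instances, the ratio $\tau+\varepsilon$ is attainable with budget factor $O(n^\varepsilon)$ in polynomial time, and with budget factor $O(\log^3n)$ in quasi-polynomial time (Theorem 3.4). A constant ratio below $\tau$ is NP-hard for every constant budget factor. It is also impossible in quasi-polynomial time with budget factor $2^{(\log n)^{1-\eta}}$, unless NP has quasi-polynomial algorithms (Theorem 2.3).
- Suppose that costs are uniform and each edge can be reduced to $1/\rho$ of its length, for a fixed $\rho>1$. Doing nothing has ratio $\rho$, and the ratio $\tau+\varepsilon$ is attainable in polynomial time with a constant budget factor (Theorem 5.2). Under the Almost-Exponential Time Hypothesis (Almost-ETH), no polynomial algorithm attains a constant ratio below $\min\{\rho,\tau\}$, even with unit lengths and budget factor $2^{(\log n)^{1-\eta}}$ (Theorem 4.4).
- For the same instances with $\rho>\tau$, a constant ratio below $\rho$ is attainable in polynomial time with no extra budget (Theorem 5.3).

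For example, take an unweighted graph in which each edge can be halved. Under Almost-ETH, one cannot efficiently distinguish a budget that nearly halves the Wiener index from one that does not reduce it by one percent even when multiplied by a thousand. With a single vertex of positive weight, our bicriteria algorithms attain the ratio $1+\varepsilon$, so the thresholds are caused by having many servers. We know of no earlier approximation threshold for this problem.

Sect. 2 states the problem and proves the general lower bound. Sect. 3 gives the corresponding algorithm. Sect. 4 contains the main construction, for uniform edge lengths, and Sect. 5 gives the algorithms that match it.

## 2. Problem Statement and Complexity Result

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and weights $w(v)\ge0$ of total $W>0$. Each edge has a length $\ell(e)>0$, a lower bound $\underline\ell(e)\in[0,\ell(e)]$, and a cost $c(e)>0$ per unit of reduction. A budget $B>0$ is given, and all data are rational.

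A *modification* is a vector $x$ with $0\le x\le\ell-\underline\ell$. Its cost is $\sum_ec(e)x(e)$. Write $d_x$ for the distance under the lengths $\ell-x$, and put $d=d_0$. With $\mu(v)=1/n$ and $\nu(v)=w(v)/W$, the normalized total weighted distance is
$$f(x)=\frac1{nW}\sum_{u\in V}\sum_{v\in V}w(v)d_x(u,v)=\mathbb E\,d_x(u,v),$$
where $u\sim\mu$ and $v\sim\nu$ are independent. Let $\mathrm{OPT}$ be the minimum of $f$ over modifications of cost at most $B$.

**Definition 2.1.** *An $(\alpha,\beta)$-approximation is a deterministic algorithm that returns a modification $x$ of cost at most $\beta B$ with $f(x)\le\alpha\,\mathrm{OPT}$. For a rational $\rho>1$, an instance is $\rho$-proportional if $c\equiv1$ and $\underline\ell=\ell/\rho$. It is $\rho$-uniform if, in addition, $\ell\equiv1$.*

We put $\lambda=1-1/\rho$. Whenever $\underline\ell\ge\ell/\rho$, returning $x=0$ is a $(\rho,1)$-approximation. Every statement involving $\tau$ has two versions: $\tau=3$ with arbitrary weights, and $\tau=2$ with the instances restricted to equal weights.

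Our reductions start from *games*. A game consists of disjoint question sets $X,X'$, a nonempty set $Q\subseteq X\times X'$, an answer set $\Sigma$, and relations $R_{pq}\subseteq\Sigma^2$ for $(p,q)\in Q$. A strategy assigns an answer to each question. It wins $(p,q)$ if the two answers form a pair in $R_{pq}$. The *value* is the largest fraction of $Q$ won by a strategy. The game is *free* if $Q=X\times X'$.

We use two known transformations of a 3SAT formula with $s$ clauses. Both give value 1 if the formula is satisfiable.

**(G1)** For any integer $t\ge1$, one can construct in time $s^{O(t)}$ a game whose value is at most $2^{-t}$ if the formula is unsatisfiable [2, 18].

**(G2)** For any fixed $\gamma\in(0,1/2)$, one can construct in time $2^{s^{1-\gamma+o(1)}}$ a free game whose value is at most $2^{-s^{1-2\gamma}}$ if the formula is unsatisfiable. This is the birthday repetition bound of Manurangsi and Raghavendra [14, Theorem 2 and Lemma 3], which builds on [1].

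**Lemma 2.2.** *In a game of value $\delta$, give each question $p$ a list $A(p)\subseteq\Sigma$. At most a fraction $T^2\delta$ of the pairs $(p,q)\in Q$ satisfy both $|A(p)|,|A(q)|\le T$ and $(A(p)\times A(q))\cap R_{pq}\ne\emptyset$.*

*Proof.* Choose an answer uniformly and independently from each nonempty list. Every such pair is won with probability at least $T^{-2}$. □

The next proof uses a gadget of the type in [8, 11]. The additional step is to superimpose shifted copies of it until almost every pair of terminals represents a constraint.

**Theorem 2.3.** *Fix $\alpha<\tau$ and $\eta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial $(\alpha,\beta)$-approximation for any constant $\beta$. Unless NP has quasi-polynomial algorithms, there is no quasi-polynomial $(\alpha,2^{(\log n)^{1-\eta}})$-approximation.*

*Proof.* Fix a small rational $\varepsilon>0$. Take a game in which each question $p$ occurs in $\deg(p)\ge1$ pairs. Put $m=\max\{|X|,|X'|,\lceil1/\varepsilon\rceil\}$, and number each question set injectively by elements of $\mathbb Z_m$.

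A random translate of $Q$ covers a given point of $\mathbb Z_m^2$ with probability $|Q|/m^2$. Hence we can greedily choose $J=\lceil m^2/(\varepsilon|Q|)\rceil$ translates that leave at most a fraction $e^{-1/\varepsilon}\le\varepsilon$ uncovered. Note that $J|Q|\le2m^2/\varepsilon$. Construct the following network, in which only the answer edges can be shortened.

- There are $m$ sources and $m$ sinks, called *terminals*, each family indexed by $\mathbb Z_m$. If $\tau=2$, the source and sink with the same index are identified. Each source is joined to each sink distinct from it by an edge of length $\tau$.
- For each chosen translate $Q+(g,g')$, create a new vertex $(p,a)$ for every question $p$ and answer $a$. Join it to source $p+g$ if $p\in X$, and to sink $p+g'$ if $p\in X'$. This *answer edge* has length 3, lower bound 0 and unit cost $\deg(p)$.
- Within each copy, join $(p,a)$ to $(q,b)$ by an edge of length 1 if $(p,q)\in Q$ and $(a,b)\in R_{pq}$.
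- If $n_0$ vertices have been created so far, attach $\lceil n_0/\varepsilon\rceil$ leaves to each source by edges of length $\varepsilon$.

Set $B=6J|Q|$. If $\tau=3$, sinks have weight 1 and all other vertices have weight 0. If $\tau=2$, all weights are 1.

All distances are at most 12. With probability at least $1-2\varepsilon$, the random pair defining $f$ consists of an attached leaf and a sink (if $\tau=3$) or of two attached leaves (if $\tau=2$). Conditioned on this event, the corresponding source and sink are uniform and independent.

Suppose the game has value 1. In every copy, reduce the answer edges of a winning strategy to length 0. This costs $B$ and brings every covered pair of terminals within distance 1. Thus $\mathrm{OPT}\le1+3\varepsilon+2\varepsilon+24\varepsilon=1+29\varepsilon$.

Now put $T=6\beta/\varepsilon^2$, suppose the value is at most $\varepsilon^2/T^2$, and let $x$ cost at most $\beta B$. In each copy, let $A(p)$ consist of the answers whose edges are reduced by more than 1. The sum of $|A(p)|+|A(q)|$ over all copies and all $(p,q)\in Q$ is at most $\beta B$. Therefore at most $\varepsilon^2J|Q|$ of these $J|Q|$ constraints have a list longer than $T$. By Lemma 2.2, at most $2\varepsilon^2J|Q|\le4\varepsilon m^2$ constraints have a winning pair in their lists.

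The answer edges form disjoint stars centered at the terminals. A path of modified length below $\tau$ from a source to a different sink must therefore use at least one and fewer than $\tau$ of the constraint edges of length 1. If $\tau=3$, their number is odd. In both cases the path consists of one such edge and two answer edges, each reduced by more than 1.

Each constraint accounts in this way for at most two ordered pairs of terminals. Allowing also for the $m\le\varepsilon m^2$ diagonal pairs, at most a fraction $9\varepsilon$ of the source-sink pairs are at distance below $\tau$. Hence $f(x)\ge(1-11\varepsilon)\tau$.

For small $\varepsilon$, an $(\alpha,\beta)$-approximation distinguishes the two cases. For the first assertion, apply (G1) with constant $t$. For the second, take $t=\lceil(\log s)^{2/\eta}\rceil$. Then $n=s^{O(t)}$ is quasi-polynomial in $s$, and $(\log n)^{1-\eta}=o(t)$. □

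## 3. The Problem on General Networks

We route all pairs through one vertex, as in [20]. Put $\omega=\mu+\nu$ and
$$h_r(x)=\sum_{v\in V}\omega(v)d_x(r,v).$$
The triangle inequality gives $f(x)\le h_r(x)$ for every $r$.

**Lemma 3.1.** *For every pseudometric $\delta$ on $V$, some vertex $r$ satisfies $\sum_v\omega(v)\delta(r,v)\le\tau\,\mathbb E\,\delta(u,v)$.*

*Proof.* Draw $r\sim\nu$ independently of $u\sim\mu$ and $v\sim\nu$. The expected value of the left side is $\mathbb E\,\delta(u,r)+\mathbb E\,\delta(r,v)$. The first term equals $\mathbb E\,\delta(u,v)$. So does the second if $\mu=\nu$. In general the second is at most twice as large, because $\delta(r,v)\le\delta(r,u)+\delta(u,v)$. □

**Example 3.2.** *On a complete graph with unit lengths and equal weights, $h_r(0)=2f(0)$ for every $r$. On $K_{t^2,t}$ with unit lengths, give weight 1 to the smaller side and weight 0 to the larger. Then $f(0)\to1$ and $\min_rh_r(0)\to3$ as $t\to\infty$.*

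To minimize $h_r$ we use the following result of Charikar et al. [6], with the height reduction of [10]. Given are a digraph with nonnegative arc costs, a root, a set of terminals and an integer $K$. For any integer $i\ge2$, a cheapest arborescence reaching at least $K$ terminals can be approximated within $O(i^3K^{1/i})$. The time is the number of nodes raised to the power $O(i)$, times a polynomial in the input length. We encode distances by layers, as is standard in length-constrained design.

Let $h_r^*$ be the minimum of $h_r$ over modifications of cost at most $B$.

**Proposition 3.3.** *Fix a rational $\varepsilon\in(0,1/2]$. Given $r$ and $i\ge2$, a modification $x$ of cost $O(i^3n^{3/i})B$ with $h_r(x)\le(1+\varepsilon)(1+4\varepsilon)h_r^*$ can be found in time $n^{O(i)}$ times a polynomial in the input length.*

*Proof.* We have $h_r^*=0$ exactly when some spanning tree can be reduced to length zero within the budget. A minimum spanning tree computation settles this case.

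Otherwise, the concave function $h_r$ has a minimizer $x^*$ at a vertex of the feasible polytope, so $h_r^*$ has polynomial encoding length. By trying polynomially many powers of two, we may assume that we know $H$ with $h_r^*\le H\le2h_r^*$. Put
$$\Delta=\varepsilon H/n,\qquad N=\lceil3n^2/\varepsilon^2\rceil+1,\qquad m(v)=\lceil n\omega(v)/\varepsilon\rceil.$$
Since $\omega(v)\ge1/n$, we have $m(v)\le(1+\varepsilon)n\omega(v)/\varepsilon$.

Build a digraph with nodes $(v,t)$ for $0\le t<N$, rooted at $(r,0)$. For each orientation $(u,v)$ of an edge $e$ and each integer $j\ge0$ with $j\Delta\ge\underline\ell(e)$, include the arcs $(u,t)\to(v,t+j)$. Such an arc represents the reduction $\max\{0,\ell(e)-j\Delta\}$ and costs $c(e)$ times that amount. For each $(v,t)$, add $m(v)$ terminals, each entered by free arcs from all $(v,t')$ with $t'\le t$. There are $O(n^3)$ terminals.

Let $t^*(v)$ be the distance from $r$ under the integer lengths $\lceil(\ell(e)-x^*(e))/\Delta\rceil$. Then $\Delta t^*(v)\le d_{x^*}(r,v)+\varepsilon H$, and so
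$$U:=\sum_vm(v)t^*(v)\le\frac{(1+\varepsilon)n}{\varepsilon\Delta}(h_r^*+2\varepsilon H)<N.$$
A shortest path tree for the integer lengths gives an arborescence of cost at most $B$ that misses only $U$ terminals. The cited algorithm therefore finds one of cost $O(i^3n^{3/i})B$ that misses at most $U$ terminals.

Let $x(e)$ be the largest reduction represented by a chosen arc of $e$, or 0 if there is none. The cost of $x$ is at most that of the arborescence. Let $t(v)$ be the least $t$ for which $(v,t)$ is reached, or $N$ if there is none. At least $\sum_vm(v)t(v)$ terminals are missed. Thus $t(v)<N$ and $d_x(r,v)\le\Delta t(v)$ for every $v$. It follows that
$$h_r(x)\le\frac{\varepsilon\Delta}{n}U\le(1+\varepsilon)(1+4\varepsilon)h_r^*.$$
We try all values of $H$ and $U$, and return the best modification that meets the cost bound. □

Applying Lemma 3.1 to the distances of an optimal solution gives $\min_rh_r^*\le\tau\,\mathrm{OPT}$. We try every $r$, rescale $\varepsilon$, and take $i$ to be either a large constant or of order $\log n$. This proves the following.

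**Theorem 3.4.** *For every fixed $\varepsilon>0$, there are a polynomial $(\tau+\varepsilon,O(n^\varepsilon))$-approximation and a quasi-polynomial $(\tau+\varepsilon,O(\log^3n))$-approximation.*

If $r$ is the only vertex of positive weight, then $h_r=f$, and the ratio improves to $1+\varepsilon$.

## 4. The Problem with Uniform Edge Lengths

When edges can shrink only by a bounded factor, forcing a path to use one unimproved edge is not enough. We must force a loss on almost every step. To do so, we place a free game in each stage of a butterfly network. The layers resemble those of the multilayered PCP of Dinur et al. [7]. The new point is the analysis of arbitrary undirected walks, which may turn back and revisit a stage.

Fix $\rho>1$ and an integer $k>10$. Take a free game in which every relation is nonempty. Duplicating all questions of one player equally often preserves the value, so we may index both question sets by $[m]=\{1,\dots,m\}$ with $m\ge k$. Define a graph $G_k$ as follows.

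- There are layers $0,\dots,k$, each a copy of $([m]\times\Sigma)^k$. Each coordinate of a vertex thus consists of a question and an answer.
- For $1\le j\le k$, *stage $j$* joins a vertex of layer $j-1$ to a vertex of layer $j$ if they agree outside coordinate $j$ and their $j$-th coordinates $(p,a)$ and $(q,b)$ satisfy $(a,b)\in R_{pq}$.
- In layer 0, identify vertices with the same tuple of questions, and call the resulting vertices *sources*. Do the same in layer $k$ to obtain the *sinks*. Merge parallel edges.

Sources and sinks are called *terminals* and are named by tuples in $[m]^k$. Since the relations are nonempty, each source is joined to each sink by a path with $k$ edges. We discard all components without terminals. Every edge has length 1, unit cost 1 and lower bound $1/\rho$.

An edge of stage $j$ has *type* $(q_1,\dots,q_j;p_j,\dots,p_k)$ if its ends in layers $j-1$ and $j$ have the question tuples
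$$(q_1,\dots,q_{j-1},p_j,\dots,p_k)\quad\text{and}\quad(q_1,\dots,q_j,p_{j+1},\dots,p_k).$$
Each stage has $m^{k+1}$ types. Set $B=\lambda km^{k+1}$.

Suppose the game has value 1. For each stage and type, take the edge in which the questions $p_i$ and $q_i$ carry the winning answers of the first and second player, respectively. Reducing these edges fully costs $B$ and puts every source within distance $k/\rho$ of every sink.

For the converse, fix a modification $x$ of cost at most $\beta B$. Call an edge *marked* if $x(e)>1/k$. For $u,v\in[m]^k$, let $M_j(u,v)$ be the set of marked edges of stage $j$ and type $(v_1,\dots,v_j;u_j,\dots,u_k)$.

Call $(u,v)$ *exceptional* if there are $i<j<l$ and edges $e\in M_i(u,v)$, $e'\in M_l(u,v)$ such that
$$(a,b)\in R_{u_jv_j},\tag{1}$$
where $a$ is the $j$-th answer at the end of $e$ in layer $i$, and $b$ is the $j$-th answer at the end of $e'$ in layer $l-1$. Neither of these ends is a terminal, so $a$ and $b$ are well defined.

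**Lemma 4.1.** *If the game has value $\delta\le\beta^{-2}k^{-10}$, then at most a fraction $2/k$ of the pairs $(u,v)$ are exceptional.*

*Proof.* At most $\beta k^2m^{k+1}$ edges are marked. For uniform $(u,v)$, each of the $k$ types above is uniform, so $\mathbb E\sum_j|M_j(u,v)|\le\beta k^2$. Put $T=\beta k^3$. With probability at least $1-1/k$, all the sets $M_j(u,v)$ have size at most $T$.

Fix $i<j<l$, and fix all entries of $u$ and $v$ other than $u_j$ and $v_j$. The set $M_i(u,v)$ now depends only on $u_j$, and $M_l(u,v)$ depends only on $v_j$. Their $j$-th answers therefore form lists for the two players. Since the game is free, Lemma 2.2 shows that (1) holds with both sets of size at most $T$ with probability at most $T^2\delta$. Summing over the triples gives $k^3T^2\delta\le1/k$. □

A *traversal* is a walk between a source and a sink with no terminal in its interior.

**Lemma 4.2.** *Suppose $(u,v)$ is not exceptional, and let $k_1,k_2\ge0$ be integers. Let $P$ be a traversal from a source $u'$ to a sink $v'$, where $u'_j=u_j$ for $j>k_1$ and $v'_j=v_j$ for $j\le k-k_2$. Then the modified length of $P$, plus $2(k_1+k_2)/\rho$, is at least $(k-3)\min\{1,3/\rho\}$.*

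*Proof.* The walk crosses each stage an odd number of times. Call stage $j$ *fast* if $k_1<j\le k-k_2$ and the stage is crossed exactly once, by a marked edge.

Before crossing a fast stage $j$, the walk uses only earlier stages, so the questions in positions $j,\dots,k$ are still those of $u'$. Afterwards it uses only later stages, so the questions in positions $1,\dots,j$ are already those of $v'$. Hence the crossing edge belongs to $M_j(u,v)$.

Suppose stages $i<j<l$ are all fast. Between its crossings of stages $i$ and $l$, the walk visits no terminal and crosses stage $j$ exactly once. Every other step in this part preserves coordinate $j$, including its answer. Thus (1) holds, a contradiction. So at most two stages are fast.

Charge an additional $2/\rho$ to each of the at most $k_1+k_2$ stages outside $(k_1,k-k_2]$. A stage that is not fast receives this charge, or is crossed at least three times, or is crossed by an unmarked edge. It therefore accounts for at least $\min\{3/\rho,1-1/k\}$. Finally, $(k-2)(1-1/k)\ge k-3$. □

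We now complete the instance. If $\tau=3$, we keep $G_k$. If $\tau=2$, we identify each source $u$ with the sink $\bar u=(u_k,\dots,u_1)$, and name the resulting terminal $u$. In both cases, put $n_0=(k+1)(m|\Sigma|)^k$ and attach $n_0^2$ leaves to each source, using edges with the same data as all others. If $\tau=3$, sinks have weight 1 and all other vertices have weight 0. If $\tau=2$, all weights are 1. The instance is $\rho$-uniform.

**Proposition 4.3.** *The instance satisfies $k-3\le f(0)\le k+5$. If the game has value 1, then $\mathrm{OPT}\le k/\rho+5$. If its value is at most $\beta^{-2}k^{-10}$, then every modification $x$ of cost at most $\beta B$ satisfies*
$$f(x)\ge(k-10)\min\{1,\tau/\rho\}.$$

*Proof.* With probability at least $1-2/n_0\ge1-2/k$, the random pair defining $f$ consists of an attached leaf and a sink (if $\tau=3$) or of two attached leaves (if $\tau=2$). The corresponding terminals are then uniform and independent. All distances are at most $n_0+1$, so the remaining pairs contribute at most 3 to $f$. Leaf edges contribute at most 2. This proves both upper bounds.

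Split a path between terminals at its visits to terminals. Each piece is a traversal or an *excursion*, that is, a piece whose first and last edges both belong to stage 1 or both belong to stage $k$. The *depth* of an excursion is the number of stages it uses, which is less than $k$. An excursion of depth $j$ has length at least $2j/\rho$. On the source side it can change only the first $j$ questions, and on the sink side only the last $j$.

Let $\tau=3$, and let $(u,v)$ be a pair that is not exceptional. A path from source $u$ to sink $v$ contains an odd number of traversals. If there are at least three, its length is at least $3k/\rho$. If there is one, let $k_1$ and $k_2$ be the largest depths of the excursions before and after it, taken as 0 if there are none. The excursions have total length at least $2(k_1+k_2)/\rho$, and Lemma 4.2 applies to the traversal. In either case,
$$d_x(u,v)\ge(k-3)\min\{1,\tau/\rho\}.\tag{2}$$

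Let $\tau=2$. Because the sink tuples were reversed, an excursion of depth $j$ on either side changes only the first $j$ entries of a terminal's name. Suppose that $u_k\ne v_k$ and that neither $(u,\bar v)$ nor $(v,\bar u)$ is exceptional. A path between $u$ and $v$ must contain a traversal, since excursions preserve the last entry. If it contains two or more, its length is at least $2k/\rho$.

If it contains exactly one, orient the path so that the traversal starts on the source side. By symmetry, assume that the path then runs from $u$ to $v$, and define $k_1,k_2$ as before. The traversal starts at a source agreeing with $u$ after position $k_1$, and ends at a sink agreeing with $\bar v$ up to position $k-k_2$. Lemma 4.2 applies to $(u,\bar v)$, so (2) holds again.

By Lemma 4.1 and $m\ge k$, inequality (2) fails for at most a fraction $5/k$ of the pairs in both constructions. The last assertion follows from $(1-2/k)(1-5/k)(k-3)\ge k-10$.

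Finally, whatever the value of the game, at least a fraction $1-1/k$ of the terminal pairs require a traversal. Hence $f(0)\ge(1-2/k)(1-1/k)k\ge k-3$. □

*Almost-ETH* asserts that there is no $\gamma>0$ for which 3SAT with $s$ clauses can be solved in time $O(2^{s^{1-\gamma}})$. Manurangsi [13, Hypothesis 3 and Lemma 4] proposed it as a weaker replacement for the recently refuted Exponential Time Hypothesis.

**Theorem 4.4.** *Fix $\rho>1$, $\alpha<\min\{\rho,\tau\}$ and $\eta\in(0,1)$. Under Almost-ETH, there is no polynomial $(\alpha,2^{(\log n)^{1-\eta}})$-approximation on $\rho$-uniform instances.*

*Proof.* Choose a constant $k$ with $(k-10)\min\{1,\tau/\rho\}>\alpha(k/\rho+5)$. Apply (G2) with $\gamma=\eta/3$. If some relation is empty, the formula is unsatisfiable. Otherwise construct the instance above, for which $\log n\le s^{1-\gamma+o(1)}$.

For $\beta=2^{(\log n)^{1-\eta}}$ we have $\log\beta=o(s^{1-2\gamma})$. Thus an unsatisfiable formula gives value at most $\beta^{-2}k^{-10}$ once $s$ is large. By Proposition 4.3, the approximation would decide 3SAT in time $2^{s^{1-\gamma+o(1)}}$. □

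For constant $\beta$ a weaker assumption suffices. Taking $\gamma$ close to $1/2$ shows that such an approximation would solve 3SAT in time $2^{O(s^{1/2+\zeta})}$ for every $\zeta>0$.

Nguyen and Hung [17] also express their objective as the improvement of the total weighted distance. If $\rho\le\tau$, the best improvement in the two cases of Proposition 4.3 is at least $\lambda k-8$ and at most 15, respectively. Since $k$ is arbitrary, we obtain the following.

**Corollary 4.5.** *Let $1<\rho\le\tau$. Under Almost-ETH, no polynomial algorithm guarantees a fixed positive fraction of the improvement $f(0)-\mathrm{OPT}$ on $\rho$-uniform instances, even with any constant multiple of the budget.*

## 5. The Problem with Proportional Bounds

For proportional instances, it suffices to shorten shortest paths from a root to a few selected vertices, which we call *portals*.

Fix a root $r$, a number $L>0$, and parameters $\kappa\in[0,1)$ and $\theta,\gamma\in(0,1)$. For $z\in[0,1]^E$, let $\delta_z$ be the distance under the lengths $(1-(1-\kappa)z(e))\ell(e)$. For a set $Y$ of vertices containing $r$, define
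$$\Phi(Y)=\sum_v\omega(v)\min_{y\in Y}\{\kappa\,d(r,y)+d(y,v)\}.$$
Also put
$$h^*=\min\Big\{\sum_v\omega(v)\delta_z(r,v):\ \sum_e\ell(e)z(e)\le L\Big\},\qquad \Pi=\frac{2L}{\theta\gamma}.$$

**Algorithm 1** Selects the portals.

> **Input:** The network and $r,L,\kappa,\theta,\gamma$.
>
> 1. Set $Y:=\{r\}$. The candidates are the vertices $y\ne r$ with $d(r,y)\le L/\theta$.
> 2. While $\sum_{y\in Y}d(r,y)<\Pi\lceil\ln(1/\gamma)\rceil$ and some candidate decreases $\Phi$, add a candidate maximizing $\big(\Phi(Y)-\Phi(Y\cup\{y\})\big)/d(r,y)$.
>
> **Output:** $Y$.

The analysis combines the knapsack formulation on trees from [17], the tour argument for shallow-light trees [3, 12], and the usual greedy bound for submodular functions [19].

**Lemma 5.1.** *Let $C=2(1+\lceil\ln(1/\gamma)\rceil)/(\theta\gamma)$. Algorithm 1 runs in polynomial time, and its output satisfies*
$$\max_{y\in Y}d(r,y)\le\frac L\theta,\qquad\sum_{y\in Y}d(r,y)\le CL,\qquad\Phi(Y)\le\frac{h^*}{1-\theta}+5\gamma h_r(0).$$

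*Proof.* There are at most $n$ iterations. The first two inequalities follow from the choice of candidates, the stopping rule, and $L/\theta\le\Pi$.

Take a vector $z$ attaining $h^*$ and a shortest path tree for $\delta_z$ rooted at $r$. Optimizing $z$ on this tree is a continuous knapsack problem. The efficiency of an edge is proportional to the total $\omega$-weight below it, so it does not increase away from $r$. Hence some optimal vector equals 1 on a subtree containing $r$, is fractional on at most one edge leaving that subtree, and vanishes elsewhere.

Round the fractional entry up if it is at least $\theta$, and down otherwise. This increases no length by more than a factor $1/(1-\theta)$. We obtain a subtree $S\ni r$ with
$$\ell(S)\le L/\theta,\qquad\Phi(V(S))\le h^*/(1-\theta).$$

Start with $Y^*=\{r\}$ and follow a tour of $S$ from $r$ that uses each edge twice. Select the current vertex $p$ for $Y^*$ whenever its distance from the most recently selected vertex exceeds $\gamma d(r,p)$. Then $\sum_{y\in Y^*}d(r,y)\le2\ell(S)/\gamma\le\Pi$. All members of $Y^*\setminus\{r\}$ are candidates, and each $p\in S$ is within $\gamma d(r,p)$ of $Y^*$.

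For a vertex $v$, let $p\in S$ minimize $\kappa d(r,p)+d(p,v)$. Since $r\in S$, we have $d(p,v)\le d(r,v)$, and therefore $d(r,p)\le2d(r,v)$. Replacing $p$ by its nearest member of $Y^*$ increases the expression by at most $4\gamma d(r,v)$. Thus
$$\Phi(Y^*)\le h^*/(1-\theta)+4\gamma h_r(0).$$

At any iteration, the decreases offered by the individual members of $Y^*$ sum to at least $\Phi(Y)-\Phi(Y^*)$. While this difference is positive, adding the greedy choice $y$ multiplies it by at most $1-d(r,y)/\Pi\le e^{-d(r,y)/\Pi}$. It is initially at most $h_r(0)$, so at termination it is at most $\gamma h_r(0)$. □

**Theorem 5.2.** *For every rational $\varepsilon\in(0,1/2]$, there is a polynomial $\big(\tau+\varepsilon,\,O(\rho\,\varepsilon^{-2}\log(\rho/\varepsilon))\big)$-approximation on $\rho$-proportional instances.*

*Proof.* For each $r$, run Algorithm 1 with $\kappa=1/\rho$, $L=B/\lambda$, $\theta=\varepsilon/12$ and $\gamma=\varepsilon/(30\rho)$. The substitution $x(e)=\lambda\ell(e)z(e)$ shows that $h^*=h_r^*$. Moreover, $h_r(0)\le\rho h_r^*$.

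Fully reduce a shortest path from $r$ to each portal. The resulting modification $x$ costs at most $\lambda CL=CB$, and
$$f(x)\le h_r(x)\le\Phi(Y)\le(1+\varepsilon/3)h_r^*.$$
By Lemma 3.1, the best root gives the ratio $\tau+\varepsilon$. □

We finally return to the problem as posed in [17], in which the budget must be respected.

**Theorem 5.3.** *For every fixed $\rho>\tau$, there are a constant $\alpha<\rho$ and a polynomial $(\alpha,1)$-approximation on $\rho$-proportional instances. For $1<\rho\le\tau$, no such algorithm exists under Almost-ETH.*

*Proof.* The second assertion follows from Theorem 4.4. For the first, put $D=f(0)$, $\sigma=1-\tau/\rho>0$ and $\xi=\sigma/3000$. Note that $\lambda>1/2$. We return the best of $x=0$ and the modifications constructed below for all roots $r$.

If $\mathrm{OPT}\ge(1/\rho+\lambda\xi^2)D$, then $x=0$ has ratio at most $\rho/(1+\rho\lambda\xi^2)$. Assume the opposite. Write an optimal modification as $x^*(e)=\lambda\ell(e)z(e)$, and let $\delta$ be the distance under the lengths $(1-z)\ell$. Since $\ell-x^*=\ell/\rho+\lambda(1-z)\ell$, we have $d_{x^*}\ge d/\rho+\lambda\delta$. Hence $\mathbb E\,\delta(u,v)\le\xi^2D$. Lemma 3.1, applied to $d+\delta/\xi$, gives a root $r$ with
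$$h_r(0)+\frac1\xi\sum_v\omega(v)\delta(r,v)\le\tau(1+\xi)D\le4D.\tag{3}$$

Run Algorithm 1 with $\kappa=0$, $L=B/\lambda$, $\theta=1/2$ and $\gamma=\xi$. Let $y_v$ be a portal nearest to $v$, and put $b(u,v)=d(u,y_u)+d(v,y_v)$. Lemma 5.1 and (3) give
$$\mathbb E\,b(u,v)=\Phi(Y)\le8\xi D+20\xi D=28\xi D.$$
Define
$$g(u,v)=d(u,v)-\frac{d(r,u)+d(r,v)}{\rho}.$$
By (3), $\mathbb E\,g(u,v)\ge(\sigma-\xi)D$. For portals $y,y'$, the triangle inequality gives $g(y,y')\le\lambda d(y,y')\le4\lambda L=4B$.

Call a portal *near* if $d(r,y)\le B/8$. Pack the near portals one at a time into groups with $\sum d(r,y)\le B/2$, opening a new group only when the next portal does not fit. Make every other portal a group by itself. All groups but one have $\sum d(r,y)>B/8$, so there are at most $N=1+16C$ groups. Call a group *cheap* if $\lambda\sum d(r,y)\le B/2$. Every group of near portals is cheap.

For each ordered pair $(Y_1,Y_2)$ of groups, we construct a modification $x$ of cost at most $B$ such that
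$$d(y,y')-d_x(y,y')\ge g(y,y')/16\qquad(y\in Y_1,\ y'\in Y_2).\tag{4}$$
Only pairs with $g(y,y')>0$ need checking. There are three cases.

1. Both groups are cheap. Fully reduce shortest paths from $r$ to all their portals. The saving is at least $g(y,y')$.
2. Both groups are singletons. Reduce a shortest path between them by $\min\{B,\lambda d(y,y')\}\ge g(y,y')/4$.
3. Otherwise, up to symmetry, $Y_1=\{y\}$ is not cheap and $Y_2$ consists of near portals. Reduce a shortest path from $r$ to $y$ by $B/2$. Then
$$d_x(y,y')\le d(r,y)-B/2+d(r,y')\le d(y,y')+2d(r,y')-B/2\le d(y,y')-B/4,$$
and $B/4\ge g(y,y')/16$.

If $y_u\in Y_1$ and $y_v\in Y_2$, then (4) and the triangle inequality give
$$d(u,v)-d_x(u,v)\ge\frac{g(y_u,y_v)}{16}-2b(u,v)\ge\frac{g(u,v)}{16}-3b(u,v).$$
No other distance increases. Summed over all ordered pairs of groups, the improvements $D-f(x)$ therefore total at least
$$(\sigma-\xi)D/16-84\xi D\ge\sigma D/32.$$
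Since $D\le\rho\,\mathrm{OPT}$, one of these modifications satisfies
$$f(x)\le\Big(1-\frac{\sigma}{32N^2}\Big)\rho\,\mathrm{OPT}.$$
The numbers $\sigma$ and $N$ depend only on $\rho$ and $\tau$. □

## 6. Conclusion

With a polylogarithmic multiple of the budget and quasi-polynomial time, the reverse total weighted distance problem has approximation threshold 3, or 2 for equal weights, unless NP has quasi-polynomial algorithms. On $\rho$-proportional instances and under Almost-ETH, the threshold for polynomial time and constant budget factors is $\min\{\rho,\tau\}$. In these settings, routing through one hub or doing nothing already gives essentially the best worst-case ratio.

Two questions remain. For $\rho>\tau$ and no extra budget, our results place the threshold for proportional instances in $[\tau,\rho)$ under Almost-ETH, but do not determine it. We also do not know whether Theorem 4.4, with a constant budget factor, follows from $\mathrm P\ne\mathrm{NP}$ alone.
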